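# One-Way SGD: Minimax Limits of Strongly Convex Personalization on Asynchronous Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that learn initializations for multi-step Model-Agnostic Meta-Learning (MAML) over a directed network with idle agents, delays, and message losses. The network need not be connected, and the agents need not agree. Each keeps its own initialization, and their average cost is compared with that of the best common one. We assume smooth and strongly convex meta-costs with condition number $\kappa$, stochastic gradients of bounded variance, a known network, and messages of unrestricted size.

We show that one semidefinite program governs this problem on every network. As the bound on the local minimizers grows, its value is a lower bound on the regret of every algorithm, and it is the exact minimax regret when $\kappa=1$. We propose One-Way SGD, whose running time matches the resulting lower bound up to $\kappa$ times a logarithm. The factor $\kappa$ is unavoidable on some networks. For unit computation and link times, we also bound the speedup from cooperation on both sides by a Lovász number that ignores the direction of reachability. These two bounds differ by a cube and by polylogarithmic factors in the speedup and the communication radius.

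## 1. Introduction

In decentralized personalized learning, agent $i\in[n]$ has a cost $F_i^{(u)}(\mathbf z)$, its expected loss after $u$ local stochastic gradient steps from the initialization $\mathbf z$. The usual goal is to compute

$$\mathbf z^{*(u)}=\arg\min_{\mathbf z\in\mathbb R^d}\ \frac1n\sum_{i=1}^nF_i^{(u)}(\mathbf z).\tag{1}$$

This objective comes from Finn et al. (2017) and was brought to federated learning by Fallah et al. (2020). PARS-Push (Anonymous, n.d.) minimizes it over asynchronous, lossy, directed networks using the robust gradient-push method of Spiridonoff et al. (2020). For strongly convex costs, its error after $T$ rounds is eventually of order $1/(nT)$. The guarantee requires strong connectivity, and its lower-order terms contain constants exponential in $n$.

The reason to cooperate is statistical: an agent wants to benefit from the samples of others. For this purpose it does not have to know $\mathbf z^{*(u)}$, because it will only use its initialization on its own task. This leads to the question behind (1). *On a given unreliable network, how soon can heterogeneous agents perform as well as they would from the best common initialization?*

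The existing optimality theory concerns a single model. Tyurin & Richtárik (2024) study the optimal time complexity of asynchronous decentralized optimization. With heterogeneous costs, their complexity scales with the largest travel time between two agents, so it is infinite without strong connectivity. With identical costs, their nearly matching bounds involve only nearby agents, provided travel times are symmetric. Kluger et al. (2026) obtain near-optimal convex rates for undirected gossip under bounded heterogeneity.

For personalized models, Chen et al. (2023) find minimax rates without a network constraint. The closest algorithm to ours is the all-for-all method of Even et al. (2022), in which agents combine gradients that others computed at their own iterates. We use this idea too. Their analysis requires symmetric weights and known pairwise similarities, and their lower bounds do not involve communication. Biau et al. (2016) study the statistical efficiency of averaging matrices for identically distributed data. Xu et al. (2026) give conditions under which the local models of decentralized training outperform a shared one. In online learning on undirected graphs, Cesa-Bianchi et al. (2020) compare local predictions with the best common one and obtain bounds through independence and clique cover numbers. To our knowledge, no earlier result determines the value of cooperation for heterogeneous stochastic costs on a general directed network.

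Our contributions concern smooth and strongly convex meta-costs with bounded gradient variance, on a known network without bandwidth limits.

- We define a semidefinite program from the computation and link times. When the local minimizers range over a sufficiently large ball, its value bounds the regret of every algorithm from below, up to a factor arbitrarily close to one. The bound is exact in the limit for $\kappa=1$ (Theorem 1).
- We propose One-Way SGD, which needs no connectivity, no clock, and no similarity between the costs beyond a bound on their minimizers. Its running time is optimal on every network up to $\kappa$ times a logarithm (Theorem 2 and Corollary 1). The factor $\kappa$ cannot be removed from this comparison (Proposition 2).
- For unit times, we relate the speedup to the Lovász number of the graph that joins two agents when *either* can reach the other quickly (Theorem 3). One-way links can give a speedup of order $n/\log n$ long before agreement is possible. There are also networks where every agent hears half of the population and the speedup stays bounded (Proposition 1).

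Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the main results, Section 5 works out examples, and Section 6 concludes. All proofs are in the appendices.

## 2. Problem Setup

This section defines the costs, the performance criterion, and the network. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The matrix $\mathbf Z\in\mathbb R^{n\times d}$ has rows $\mathbf z_i^\top$.

**Personalization via Multi-Step MAML:** Agent $i$ has a population loss $f_i(\mathbf z)=\mathbb E_{\xi\sim p_i}\ell(\mathbf z,\xi)$. Let $\Psi_i(\mathbf z,\mathcal D)$ be the result of one gradient step of size $\alpha$ on a batch $\mathcal D$ drawn from $p_i$. With independent batches,

$$F_i^{(u)}(\mathbf z):=\mathbb E\,f_i\big(\Psi_i(\cdots\Psi_i(\mathbf z,\mathcal D_0)\cdots,\mathcal D_{u-1})\big).$$

Agent $i$ accesses this cost through stochastic gradients, obtained by differentiating through the $u$ steps with a fresh test batch. We fix the budget $u\ge0$ and write $F_i=F_i^{(u)}$.

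The heterogeneity of an instance is

$$\Delta:=\min_{\mathbf z}\frac1n\sum_{i=1}^n\big(F_i(\mathbf z)-\min F_i\big).$$

For $\beta\in[0,1]$, we define the regret

$$\operatorname{Reg}_\beta(\mathbf Z):=\frac1n\sum_{i=1}^n\big(F_i(\mathbf z_i)-\min F_i\big)-\beta\Delta.\tag{2}$$

The main case is $\beta=1$, where (2) is the average cost of the agents minus the optimal value of (1). A smaller $\beta$ requires the agents to improve on the best common initialization by a fraction $1-\beta$ of the heterogeneity. At $\beta=0$ they compete with their own minimizers.

**Communication Network Model:** Let $\mathcal G=([n],\mathcal E)$ be any directed graph.

**Assumption 1.** *There are positive integers $\Gamma_j$ and $\Gamma_{ji}$ such that:*

*(a) agent $j$ computes one stochastic gradient at a time, and each takes at most $\Gamma_j$ rounds;*

*(b) a packet that $j$ starts transmitting over $(j,i)\in\mathcal E$ is read by $i$ within $\Gamma_{ji}$ rounds.*

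An adversary chooses the schedule within these bounds. Other local computation is free, and a link may carry any number of packets. The model of PARS-Push is a special case when agents retransmit their packets at every wake-up. In its notation, one takes $\Gamma_j=\Gamma_w$ and $\Gamma_{ji}=\Gamma_s$, which accounts for idle periods, delays, and consecutive losses.

Let $\rho_{ij}\in[0,\infty]$ be the length of a shortest path from $j$ to $i$ for the link lengths in (b), with $\rho_{ii}=0$. The number of gradients of $j$ that are guaranteed to be able to reach $i$ by round $T$ is

$$m_{ij}(T):=\Big\lfloor\frac{\max\{T-\rho_{ij},\,0\}}{\Gamma_j}\Big\rfloor.\tag{3}$$

Throughout, horizons are integers $T\ge\max_j\Gamma_j$, so that $m_{ii}(T)\ge1$.

## 3. One-Way SGD Algorithm

We first choose mixing weights by solving

$$\tau_\beta(T):=\min_{\mathbf K\in\mathbb R^{n\times n}}\Big\{\sum_{i,j}\frac{K_{ij}^2}{m_{ij}(T)}\ :\ \mathbf K\mathbf 1=\mathbf 1,\ \ \|\mathbf I-\mathbf K\|_2\le\sqrt\beta\Big\}.\tag{4}$$

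Here $K_{ij}$ must be zero when $m_{ij}(T)=0$, and such terms are omitted. Problem (4) is a semidefinite program, and $\mathbf K=\mathbf I$ is feasible. It does not depend on the data.

The objective measures the noise that the agents import. The norm constraint controls the bias caused by heterogeneity. The weights may be negative, and they need not be symmetric or have unit column sums. In Algorithm 1, $\mu$ is the strong convexity parameter of the costs.

**Algorithm 1** One-Way SGD, at agent $j$

> 1: **Input:** a minimizer $\mathbf K$ of (4), counts $m_{ij}=m_{ij}(T)$, stepsize $\eta$, number of phases $k$
>
> 2: $\mathbf z_j:=\mathbf 0$
>
> 3: **for** $t=0,\dots,k-1$ **do**
>
> 4: $\quad$ **for** $l=1,\dots,m_{jj}$ **do**
>
> 5: $\qquad$ compute a fresh stochastic gradient $\mathbf g_l$ of $F_j$ at $\mathbf z_j$
>
> 6: $\qquad$ to each $i$ with $m_{ij}=l$ and $K_{ij}\ne0$, send $\mathbf y_{ij}^t:=\mathbf z_j-\frac{2}{\mu l}(\mathbf g_1+\dots+\mathbf g_l)$
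>
> 7: $\quad$ **end for**
>
> 8: $\quad$ wait for $\mathbf y_{ji}^t$ from every $i$ with $K_{ji}\neq0$
>
> 9: $\quad$ $\mathbf z_j:=(1-\eta)\mathbf z_j+\eta\sum_iK_{ji}\,\mathbf y^t_{ji}$
>
> 10: **end for**

Packets carry their source, destination, and phase, and all agents relay them along shortest paths. An agent never asks another to evaluate a gradient at a chosen point, so no return path is needed.

**Dynamics of the Update Rule:** Let $\mathbf Z_t$ collect the iterates at the start of phase $t$, and let $\nabla\mathbf F(\mathbf Z)$ have rows $\nabla F_i(\mathbf z_i)^\top$. Whatever the schedule,

$$\mathbf Z_{t+1}=(1-\eta)\mathbf Z_t+\eta\,\mathbf K\Big(\mathbf Z_t-\frac2\mu\nabla\mathbf F(\mathbf Z_t)\Big)+\eta\,\boldsymbol\zeta_t,\tag{5}$$

where $\boldsymbol\zeta_t$ is the mixed gradient noise. The schedule affects only the time at which each iterate is computed.

## 4. Convergence Results

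This section gives the lower bound, the guarantee for Algorithm 1, and a graph-theoretic estimate of (4).

**Assumption 2.** *For every $i\in[n]$:*

*(i) $F_i$ is $\mu$-strongly convex and $L$-smooth, and we set $\kappa:=L/\mu$;*

*(ii) each stochastic gradient uses independent randomness, is unbiased, and satisfies $\mathbb E\|\mathbf g-\nabla F_i(\mathbf z)\|^2\le\sigma^2$, where $\sigma>0$;*

*(iii) the minimizer of $F_i$ has norm at most $R$.*

Parts (i) and (ii) are the properties of the meta-cost that the analysis of PARS-Push uses. That paper derives them for a loss that is strongly convex and has bounded gradients. These two conditions cannot hold together on all of $\mathbb R^d$, so we assume the conclusions directly.

They can hold for every budget. Take $\ell(\mathbf z,\xi)=\frac12\mathbf z^\top\mathbf A_i\mathbf z-\langle\xi,\mathbf z\rangle$ at agent $i$, with $\mathbf A_i\succ0$. Then $F_i$ is quadratic with Hessian $\mathbf A_i(\mathbf I-\alpha\mathbf A_i)^{2u}$, and the gradient noise is additive. Scalar matrices $\mathbf A_i$ and Gaussian $\xi$ produce every isotropic quadratic with additive Gaussian gradient noise. Our lower bounds use only such instances, so they apply to MAML costs for every $u$.

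Let $\mathcal R_\beta(T)$ be the minimax regret at round $T$. It is the infimum, over randomized algorithms, of the supremum of $\mathbb E\operatorname{Reg}_\beta$ over schedules and instances satisfying Assumptions 1 and 2. Algorithms know the network, $T$, and all constants. They learn about the costs through stochastic gradients and may send arbitrary messages. Define

$$V_\beta(T):=\frac{\sigma^2}{2\mu n}\,\tau_\beta(T).$$

◇ **Lower Bound:**

**Theorem 1** (Minimax Regret)**.** *Consider any network, any $d\ge1$, $\beta\in[0,1]$, and $\gamma\in(0,1)$. If $R\ge10^3(n/\gamma)^{5/2}\sqrt T\,\sigma/\mu$, then*

$$\mathcal R_\beta(T)\ge(1-\gamma)V_\beta(T).$$

*If $\kappa=1$, then $\mathcal R_\beta(T)\le V_\beta(T)$ for every $R$, and hence $\lim_{R\to\infty}\mathcal R_\beta(T)=V_\beta(T)$.*

Theorem 1 holds at each finite horizon, including horizons shorter than the diameter of the network.

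◇ **Smooth & Strongly Convex Functions:** Program (4) arises from isotropic quadratics. The next lemma shows that its constraints also control the bias for general costs.

**Lemma 1.** *Let Assumption 2(i) hold and let $\mathbf K$ be feasible for (4). Then the noiseless version of (5) has a unique fixed point $\mathbf Z^\circ$, and $\operatorname{Reg}_\beta(\mathbf Z^\circ)\le0$.*

The agents generally disagree at $\mathbf Z^\circ$, but their average cost is at most the optimal value of (1). Since $\mathbf Z^\circ$ is generally not a stationary point of that average, fluctuations around it have a first-order effect. The main step in the next theorem shows that the slack in Lemma 1 pays for this effect.

**Theorem 2** (One-Way SGD)**.** *Let Assumptions 1 and 2 hold, $\beta\in[0,1]$, and $0<\eta\le1/(8\kappa)$. On every network and schedule, Algorithm 1 ends by round $kT$, and*

$$\mathbb E\operatorname{Reg}_\beta(\mathbf Z_k)\le8\kappa\eta\,V_\beta(T)+LR^2e^{-\eta k}.$$

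For $\eta=1/(8\kappa)$, the first term is exactly $V_\beta(T)$. The rate of decay of the second term does not depend on the network. Combining the two theorems gives the time complexity.

**Corollary 1** (Time Complexity)**.** *Let $T_\beta(\varepsilon)$ be the least horizon with $V_\beta(T)\le\varepsilon$, and let $T_\beta^{\rm opt}(\varepsilon)$ be the least horizon with $\mathcal R_\beta(T)\le\varepsilon$. If $0<\varepsilon\le LR^2$ and $R\ge6000\,n^{5/2}\sqrt{T_\beta(\varepsilon)}\,\sigma/\mu$, then on every network*

$$\frac12\,T_\beta(\varepsilon)\ \le\ T^{\rm opt}_\beta(\varepsilon)\ \le\ 2\Big\lceil8\kappa\ln\frac{2LR^2}{\varepsilon}\Big\rceil\,T_\beta(\varepsilon).$$

*Algorithm 1 achieves the upper bound, which does not need the lower bound on $R$.*

◇ **The Role of Direction:** Now let $\beta=1$ and let all bounds in Assumption 1 equal one, so that $\rho_{ij}$ counts hops. Define the *speedup at radius $r$* by

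$$s(r):=\max\Big\{\frac n{\|\mathbf K\|^2}:\ \mathbf K\mathbf 1=\mathbf 1,\ \ \|\mathbf I-\mathbf K\|_2\le1,\ \ K_{ij}=0\text{ if }\rho_{ij}>r\Big\}.\tag{6}$$

By (3), for $r<T$,

$$\frac{\sigma^2}{2\mu\,T\,s(T)}\le V_1(T)\le\frac{\sigma^2}{2\mu\,(T-r)\,s(r)}.\tag{7}$$

Thus $s$ takes the place of $n$ in the rate $1/(nT)$.

Let $\mathcal H_r$ be the undirected graph that joins $i\ne j$ when $\min\{\rho_{ij},\rho_{ji}\}\le r$. Let $\vartheta_r$ be its Lovász number, which lies between its independence number and its clique cover number (Lovász, 1979). Put $q:=\lceil\log_2n\rceil+1$.

**Theorem 3** (Speedup)**.** *There is an absolute constant $C$ such that, for every directed graph with unit times and every $r\ge1$,*

$$s(r)\le4\Big(\frac n{\vartheta_r}\Big)^3\qquad\text{and}\qquad s(Cq^5r)\ge\frac1{Cq^2}\cdot\frac n{\vartheta_r}.$$

The graph $\mathcal H_r$ does not record which of two agents hears the other. Suppose that making all these contacts two-way would give a speedup $S$ in one hop. Theorem 3 shows that the original network gives a speedup of order at least $S^{1/3}/q^2$ within $Cq^5r$ hops.

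## 5. Examples

We keep $\beta=1$ and unit times. Let $h(r)$ be the harmonic mean, over $i$, of the numbers $|\{j:\rho_{ij}\le r\}|$. This is the value of (6) without its norm constraint. It is the speedup of agents with identical isotropic quadratic costs who average everything they hear.

A *broadcast network* has a complete core of $n_0$ agents and $a$ listeners, so $n=n_0+a$. Each listener has a link from every core agent and no outgoing link.

**Proposition 1.** *For $r\ge1$, the following hold.*

*(a) Always $s(r)\le h(r)$. If all links are two-way, then $s(4qr)\ge h(r)/2$.*

*(b) If $(j,i)\in\mathcal E$ for all $j<i$, then $s(1)\ge n/(1+\ln n)$.*

*(c) Let $w$ be the largest size of a set of agents none of which can reach another. For $r\ge n$,*

$$\frac{n/w}{1+\ln(n/w)}\le s(r)\le4(n/w)^3.$$

*(d) In a broadcast network with $n_0^{2/3}\le a\le n_0$, we have $\vartheta_r=a$ and $s(r)\ge(n/a)^3/12$.*

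Part (a) says that on undirected networks, heterogeneity costs at most a factor two in speedup and a logarithmic factor in radius. Directed networks behave differently. In a broadcast network with $a=n_0$, we have $h(1)\ge n/2$, while Theorem 3 gives $s(r)\le32$ for every $r$.

For part (b), take the links $(j,i)$ with $j<i$ together with the return links $(i+1,i)$. This network is strongly connected, but the output of agent $1$ cannot depend on $F_n$ during the first $n-1$ rounds. For fixed $\mu,L,\sigma,R$, Algorithm 1 with $T=2$ nevertheless reaches regret $\mathcal O(\sigma^2\log n/(\mu n))$ in $\mathcal O(\log n)$ rounds.

Part (c) gives the condition that replaces strong connectivity. Along a sequence of networks, the long-run speedup $s(n)$ tends to infinity if and only if $w=o(n)$.

Part (d) shows that the exponent three in Theorem 3 is optimal. The exponent one is optimal as well, since disjoint complete graphs of equal size have $s(r)=n/\vartheta_r$.

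Broadcast networks also show that the factor $\kappa$ in Corollary 1 is needed.

**Proposition 2.** *Let $\kappa\ge20$ be an integer and let $R\ge\sigma/L$. On the broadcast network with $n_0=\kappa^3$ and $a=20\kappa^2$, for all $0<\varepsilon\le\sigma^2/(\mu n)$,*

$$T_1^{\rm opt}(\varepsilon)\ge\frac{\kappa}{1003}\,T_1(\varepsilon).$$

## 6. Conclusions

For smooth and strongly convex meta-costs, we characterized the time that agents on a known directed network need to compete with the best common initialization. One semidefinite program determines this time up to $\kappa$ times a logarithm, provided the local minimizers range over a large enough ball. Its solution also supplies the weights of the algorithm.

The guarantees concern the average cost over agents. We do not know whether the logarithm in Corollary 1 is necessary. Non-convex meta-costs, bandwidth limits, and unknown networks remain open.

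## References

Anonymous. PARS-Push: Personalized, asynchronous and robust decentralized optimization. Manuscript, n.d.

Biau, G., Bleakley, K., and Cadre, B. The statistical performance of collaborative inference. *Journal of Machine Learning Research*, 17, 2016.

Brown, A., Halmos, P., and Shields, A. Cesàro operators. *Acta Scientiarum Mathematicarum*, 26, 1965.

Cesa-Bianchi, N., Cesari, T., and Monteleoni, C. Cooperative online learning: Keeping your neighbors updated. In *Algorithmic Learning Theory*, 2020.

Chen, S., Zheng, Q., Long, Q., and Su, W. Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? *Journal of Machine Learning Research*, 24, 2023.

Dilworth, R. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51, 1950.

Even, M., Massoulié, L., and Scaman, K. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. *arXiv:2201.13097*, 2022.

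Fallah, A., Mokhtari, A., and Ozdaglar, A. Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. *Advances in Neural Information Processing Systems*, 33, 2020.

Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. In *International Conference on Machine Learning*, 2017.

Kluger, N., Attia, A., and Koren, T. Near-optimal decentralized stochastic convex optimization over networks. *arXiv:2606.04757*, 2026.

Leighton, T. and Rao, S. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 1999.

Lovász, L. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

Radner, R. Team decision problems. *Annals of Mathematical Statistics*, 33, 1962.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

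Spiridonoff, A., Olshevsky, A., and Paschalidis, I. Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions. *Journal of Machine Learning Research*, 21(58), 2020.

Tyurin, A. and Richtárik, P. On the optimal time complexities in decentralized stochastic asynchronous optimization. *arXiv:2405.16218*, 2024.

Xu, V., Wang, L., Leng, C., and He, F. Data-topology compatibility enables personalization in decentralized learning. *arXiv:2610.15126*, 2026.

## A. Proof of Theorem 1

Throughout the appendices, $\mathbf N:=\mathbf I-\mathbf K$ and $\boldsymbol\Pi:=\mathbf I-\mathbf 1\mathbf 1^\top/n$. We write $\|\mathbf K\|_m^2$ for the objective of (4), so that $\|\mathbf K\|_m\le\|\mathbf K\|$. A feasible $\mathbf K$ satisfies $\mathbf N=\mathbf N\boldsymbol\Pi$, and therefore

$$\mathbf N^\top\mathbf N\preceq\beta\,\boldsymbol\Pi.\tag{8}$$

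We first show that nearly feasible weights can be repaired.

**Lemma 2.** *Suppose $\|\mathbf N\mathbf 1\|\le\delta$ and $\|\mathbf N\|_2\le\sqrt\beta+\delta$. Then there is a matrix $\mathbf N'$ with no new nonzero off-diagonal entries such that $\mathbf N'\mathbf 1=\mathbf 0$, $\|\mathbf N'\|_2\le\sqrt\beta$, and $\|\mathbf N'-\mathbf N\|\le3\delta\sqrt n$.*

*Proof.* Subtract $\operatorname{diag}(\mathbf N\mathbf 1)$, whose spectral norm is at most $\delta$. The result annihilates $\mathbf 1$ and has spectral norm at most $\sqrt\beta+2\delta$. If this norm exceeds $\sqrt\beta$, rescale it to $\sqrt\beta$. The total change has spectral norm at most $3\delta$. ∎

Rescale so that $\mu=\sigma=1$, and write $\tau=\tau_\beta(T)$. Consider the costs $F_j(\mathbf z)=\frac12\|\mathbf z-\mathbf c_j\|^2$, and let $\mathbf C$ have rows $\mathbf c_j^\top$. Then

$$\mathcal L:=2n\operatorname{Reg}_\beta(\mathbf Z)=\|\mathbf Z-\mathbf C\|^2-\beta\|\boldsymbol\Pi\mathbf C\|^2.$$

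**Upper bound.** If $\kappa=1$, all costs have this form up to constants. The negative of a stochastic gradient of $F_j$ at $\mathbf 0$ is an unbiased estimate of $\mathbf c_j$ with variance at most one. Let $\bar{\mathbf x}_{ij}$ be the mean of the first $m_{ij}$ such estimates. It reaches $i$ by round $T$. The outputs $\mathbf z_i=\sum_jK_{ij}\bar{\mathbf x}_{ij}$ satisfy

$$\mathbb E\mathcal L\le\|\mathbf K\|_m^2+\|\mathbf N\mathbf C\|^2-\beta\|\boldsymbol\Pi\mathbf C\|^2,\tag{9}$$

with equality when all variances equal one. For a minimizer of (4), the right side is at most $\tau$ by (8).

**Lower bound.** These costs satisfy Assumption 2(i) for every $L\ge\mu$. Let the $l$-th stochastic gradient of agent $j$, queried at $\mathbf z$, be $\mathbf z-\mathbf x_{jl}$, where the $\mathbf x_{jl}\sim\mathcal N(\mathbf c_j,\mathbf I/d)$ are independent. Use the schedule in which all bounds of Assumption 1 are attained.

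The sample $\mathbf x_{jl}$ cannot affect agent $i$ before round $l\Gamma_j+\rho_{ij}$. Hence $\mathbf z_i$ is a function of the algorithm's random seed and of the samples $\mathbf x_{jl}$ with $l\le m_{ij}$.

*Step 1: Gaussian priors.* Suppose an algorithm has $\mathbb E\mathcal L\le\omega$ whenever $\max_j\|\mathbf c_j\|\le R$. Taking $\mathbf C=\mathbf 0$ shows that $\omega\ge0$. Projecting each output onto the ball of radius $R$ preserves the guarantee. After this projection, if $\max_j\|\mathbf c_j\|>R$, then

$$\mathcal L\le4n\max_j\|\mathbf c_j\|^2\le4n\|\mathbf C\|^4/R^2.$$

Set $p=(12n/\gamma)^2$. Draw the $d$ columns of $\mathbf C$ independently from $\mathcal N(\mathbf 0,\boldsymbol\Sigma/d)$, where $\boldsymbol\Sigma\succeq0$ and $\operatorname{tr}\boldsymbol\Sigma\le p$. Since $\mathbb E\|\mathbf C\|^4\le3p^2$, under this prior

$$\mathbb E\mathcal L\le\omega+12np^2/R^2.\tag{10}$$

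*Step 2: reduction to linear rules.* As in Gaussian team decision problems (Radner, 1962), the Bayes rule is linear. Indeed, the best output of agent $i$ is the posterior mean of $\mathbf c_i$. The sample means $\bar{\mathbf x}_{ij}$ are sufficient, all variables are centered and jointly Gaussian, and the $d$ coordinates are independent and identically distributed. Thus the posterior mean is $\sum_jK_{ij}\bar{\mathbf x}_{ij}$ for some scalars $K_{ij}$.

By the equality case of (9),

$$\mathbb E\mathcal L\ge\inf_{\mathbf K}\Big\{\|\mathbf K\|_m^2+\langle\boldsymbol\Sigma,\mathbf N^\top\mathbf N-\beta\boldsymbol\Pi\rangle\Big\},$$

where the only constraint is that $K_{ij}=0$ when $m_{ij}=0$.

The expression in braces is continuous, convex in $\mathbf K$, and affine in $\boldsymbol\Sigma$, and $\boldsymbol\Sigma$ ranges over a compact convex set. Under these conditions the minimax theorem (Sion, 1958) allows us to exchange the maximum over $\boldsymbol\Sigma$ with the infimum over $\mathbf K$. So for some $\boldsymbol\Sigma$,

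$$\mathbb E\mathcal L\ge v:=\min_{\mathbf K}\Big\{\|\mathbf K\|_m^2+p\,\lambda_+(\mathbf N^\top\mathbf N-\beta\boldsymbol\Pi)\Big\},\tag{11}$$

where $\lambda_+$ is the positive part of the largest eigenvalue. The minimum exists by coercivity.

*Step 3: removing the penalty.* By (8), $v\le\tau$. A minimizer in (11) therefore satisfies $\mathbf N^\top\mathbf N\preceq\beta\boldsymbol\Pi+(\tau/p)\mathbf I$. Lemma 2 applies with $\delta=\sqrt{n\tau/p}$ and produces a feasible point of (4). Hence

$$\sqrt\tau\le\sqrt v+3n\sqrt{\tau/p}=\sqrt v+\frac\gamma4\sqrt\tau,$$

which gives $v\ge(1-\gamma/2)\tau$.

Each row of a feasible $\mathbf K$ sums to one, so Cauchy–Schwarz gives $\tau\ge\sum_i(\sum_jm_{ij})^{-1}\ge1/T$. The assumption on $R$ now yields

$$\frac{12np^2}{R^2}\le\frac{12^5\gamma}{10^6\,T}\le\frac{\gamma\tau}2.$$

Combining this with (10) and (11) gives $\omega\ge(1-\gamma)\tau$. ∎

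## B. Proof of Lemma 1, Theorem 2, and Corollary 1

Define

$$\Phi(\mathbf Z):=\frac2\mu\sum_iF_i(\mathbf z_i),\qquad\varphi(\mathbf Z):=\Phi(\mathbf Z)-\frac12\|\mathbf Z\|^2.$$

The function $\varphi$ is $1$-strongly convex and $2\kappa$-smooth. Its Bregman divergence satisfies

$$D(\mathbf Y,\mathbf Z):=\varphi(\mathbf Y)-\varphi(\mathbf Z)-\langle\nabla\varphi(\mathbf Z),\mathbf Y-\mathbf Z\rangle\ge\tfrac12\|\mathbf Y-\mathbf Z\|^2.$$

Since $\|\mathbf N\|_2\le1$, every $\mathbf B\in\mathbb R^{n\times d}$ satisfies

$$\langle\mathbf B,\mathbf K\mathbf B\rangle=\tfrac12\|\mathbf K\mathbf B\|^2+\tfrac12\big(\|\mathbf B\|^2-\|\mathbf N\mathbf B\|^2\big),\tag{12}$$

and both terms on the right are nonnegative.

Let every row of $\mathbf Z^*$ equal the solution of (1), and let row $i$ of $\mathbf Z^\sharp$ be the minimizer of $F_i$. Then

$$\frac{2n}\mu\operatorname{Reg}_\beta(\mathbf Z)=\Phi(\mathbf Z)-\beta\Phi(\mathbf Z^*)-(1-\beta)\Phi(\mathbf Z^\sharp).\tag{13}$$

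**Proof of Lemma 1.** The fixed point equation is $\mathbf Z=-\mathbf K\nabla\varphi(\mathbf Z)$. The map $\nabla\varphi$ is a bijection whose inverse is Lipschitz and strongly monotone. By (12), the map $\mathbf Y\mapsto(\nabla\varphi)^{-1}(\mathbf Y)+\mathbf K\mathbf Y$ is also Lipschitz and strongly monotone, so it has a unique zero. This gives the unique fixed point $\mathbf Z^\circ$.

Put

$$\mathbf C:=-\nabla\varphi(\mathbf Z^\circ),\qquad\mathbf P:=\mathbf C-\mathbf Z^\circ,\qquad\mathbf X:=\mathbf C-\mathbf Z^*,\qquad\mathbf X^\sharp:=\mathbf C-\mathbf Z^\sharp.$$

Then $\mathbf Z^\circ=\mathbf K\mathbf C$ and $\mathbf P=-\nabla\Phi(\mathbf Z^\circ)$. Since $\mathbf N\mathbf Z^*=\mathbf 0$, we also have $\mathbf P=\mathbf N\mathbf C=\mathbf N\mathbf X$. For every $\mathbf Y$,

$$\begin{aligned}\Phi(\mathbf Y)-\Phi(\mathbf Z^\circ)&=-\langle\mathbf P,\mathbf Y-\mathbf Z^\circ\rangle+\tfrac12\|\mathbf Y-\mathbf Z^\circ\|^2+D(\mathbf Y,\mathbf Z^\circ)\\&=\tfrac12\|\mathbf C-\mathbf Y\|^2-\tfrac12\|\mathbf P\|^2+D(\mathbf Y,\mathbf Z^\circ).\end{aligned}\tag{14}$$

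Let $\mathbf A:=\beta\mathbf I-\mathbf N^\top\mathbf N\succeq0$, and define the slack $S:=-\frac{2n}\mu\operatorname{Reg}_\beta(\mathbf Z^\circ)$. Applying (14) at $\mathbf Z^*$ and $\mathbf Z^\sharp$ in (13) gives

$$S=\tfrac12\langle\mathbf X,\mathbf A\mathbf X\rangle+\tfrac{1-\beta}2\|\mathbf X^\sharp\|^2+\beta D(\mathbf Z^*,\mathbf Z^\circ)+(1-\beta)D(\mathbf Z^\sharp,\mathbf Z^\circ).\tag{15}$$

Every term is nonnegative. ∎

The following lemma charges the first-order effect of the noise to this slack.

**Lemma 3.** *For any $\mathbf Z$, with $\mathbf B=\nabla\varphi(\mathbf Z)-\nabla\varphi(\mathbf Z^\circ)$,*

$$\langle\mathbf P,\mathbf K\mathbf B\rangle\le S+D(\mathbf Z^\circ,\mathbf Z)+\langle\mathbf B,\mathbf K\mathbf B\rangle.$$

*Proof.* We have $\mathbf K^\top\mathbf P=\mathbf P-\mathbf N^\top\mathbf N\mathbf X=\mathbf A\mathbf X+\beta(\mathbf P-\mathbf X)+(1-\beta)\mathbf P$. By the definitions of $\mathbf P$, $\mathbf X$, and $\mathbf X^\sharp$, this is

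$$\mathbf K^\top\mathbf P=\mathbf A\mathbf X+(1-\beta)\mathbf X^\sharp+\beta(\mathbf Z^*-\mathbf Z^\circ)+(1-\beta)(\mathbf Z^\sharp-\mathbf Z^\circ).$$

Take the inner product with $\mathbf B$. By Young's inequality, the first two terms contribute at most

$$\tfrac12\langle\mathbf X,\mathbf A\mathbf X\rangle+\tfrac{1-\beta}2\|\mathbf X^\sharp\|^2+\tfrac12\langle\mathbf B,\mathbf A\mathbf B\rangle+\tfrac{1-\beta}2\|\mathbf B\|^2.$$

The last two summands equal $\frac12(\|\mathbf B\|^2-\|\mathbf N\mathbf B\|^2)$, which is at most $\langle\mathbf B,\mathbf K\mathbf B\rangle$ by (12).

For the remaining terms, the three-point identity gives

$$\langle\mathbf B,\mathbf Y-\mathbf Z^\circ\rangle=D(\mathbf Y,\mathbf Z^\circ)+D(\mathbf Z^\circ,\mathbf Z)-D(\mathbf Y,\mathbf Z)\le D(\mathbf Y,\mathbf Z^\circ)+D(\mathbf Z^\circ,\mathbf Z).$$

Apply this at $\mathbf Y=\mathbf Z^*$ and $\mathbf Y=\mathbf Z^\sharp$, add the bounds, and use (15). ∎

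**Proof of Theorem 2.**

*Step 1: running time.* Suppose every agent has begun phase $t$ by round $tT$. Agent $j$ sends $\mathbf y_{ij}^t$ by round $tT+m_{ij}\Gamma_j$. It arrives by round $tT+m_{ij}\Gamma_j+\rho_{ij}\le(t+1)T$. Each agent also finishes its own gradients by that round. By induction, all $k$ phases end by round $kT$.

*Step 2: distance to the fixed point.* Given $\mathbf Z_t$, the gradients of phase $t$ are independent. So $\boldsymbol\zeta_t$ has conditional mean zero and conditional second moment at most $\nu:=4\sigma^2\tau_\beta(T)/\mu^2$.

Put $\mathbf E_t=\mathbf Z_t-\mathbf Z^\circ$ and $\mathbf B_t=\nabla\varphi(\mathbf Z_t)-\nabla\varphi(\mathbf Z^\circ)$. Then (5) becomes

$$\mathbf E_{t+1}=\mathbf E_t-\eta(\mathbf E_t+\mathbf K\mathbf B_t)+\eta\boldsymbol\zeta_t.\tag{16}$$

Define

$$U_t:=D(\mathbf Z_t,\mathbf Z^\circ),\qquad Q_t:=D(\mathbf Z^\circ,\mathbf Z_t)+\langle\mathbf B_t,\mathbf K\mathbf B_t\rangle.$$

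We have $\langle\mathbf B_t,\mathbf E_t+\mathbf K\mathbf B_t\rangle=U_t+Q_t$. By (12) and strong convexity, $\|\mathbf E_t+\mathbf K\mathbf B_t\|^2\le4Q_t$. The function $D(\cdot,\mathbf Z^\circ)$ is $2\kappa$-smooth and has gradient $\mathbf B_t$ at $\mathbf Z_t$. Therefore

$$\mathbb E[U_{t+1}\mid\mathbf Z_t]\le U_t-\eta(U_t+Q_t)+\kappa\eta^2(4Q_t+\nu)\le(1-\eta)U_t-\frac\eta2Q_t+\kappa\eta^2\nu.$$

Let $a_t=\eta(1-\eta)^{k-1-t}$, so that $\sum_{t<k}a_t\le1$. Unrolling gives

$$2\,\mathbb EU_k+\sum_{t<k}a_t\,\mathbb EQ_t\le2(1-\eta)^kU_0+2\kappa\eta\nu.\tag{17}$$

*Step 3: regret.* By (13), (14), and $\frac12\|\mathbf E_k\|^2\le U_k$,

$$\frac{2n}\mu\,\mathbb E\operatorname{Reg}_\beta(\mathbf Z_k)\le-S-\langle\mathbf P,\mathbb E\mathbf E_k\rangle+2\,\mathbb EU_k.$$

Taking expectations in (16) gives $\mathbb E\mathbf E_k=(1-\eta)^k\mathbf E_0-\sum_{t<k}a_t\mathbf K\,\mathbb E\mathbf B_t$. Lemma 3 and $S\ge0$ then imply

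$$-\langle\mathbf P,\mathbb E\mathbf E_k\rangle\le-(1-\eta)^k\langle\mathbf P,\mathbf E_0\rangle+S+\sum_{t<k}a_t\,\mathbb EQ_t.$$

The slack cancels, and (17) yields

$$\frac{2n}\mu\,\mathbb E\operatorname{Reg}_\beta(\mathbf Z_k)\le(1-\eta)^k\big(2U_0-\langle\mathbf P,\mathbf E_0\rangle\big)+2\kappa\eta\nu.\tag{18}$$

*Step 4: initial term.* Since $\mathbf E_0=-\mathbf K\mathbf C$ and $\mathbf P=\mathbf C-\mathbf K\mathbf C$, we have $\langle\mathbf P,\mathbf E_0\rangle-\|\mathbf E_0\|^2=-\langle\mathbf C,\mathbf K\mathbf C\rangle\le0$. Using (14) at $\mathbf Y=\mathbf 0$,

$$\begin{aligned}2U_0-\langle\mathbf P,\mathbf E_0\rangle&=2\big(\Phi(\mathbf 0)-\Phi(\mathbf Z^\circ)\big)+\langle\mathbf P,\mathbf E_0\rangle-\|\mathbf E_0\|^2\\&\le2\big(\Phi(\mathbf 0)-\Phi(\mathbf Z^\sharp)\big)\le\frac{2n}\mu LR^2.\end{aligned}$$

Finally, $\frac\mu{2n}\cdot2\kappa\eta\nu=8\kappa\eta V_\beta(T)$. Substituting in (18) proves the theorem. ∎

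**Proof of Corollary 1.** By (3), $m_{ij}(2T)\ge2m_{ij}(T)$, so $V_\beta(2T)\le V_\beta(T)/2$. For the upper bound, apply Theorem 2 with $T=2T_\beta(\varepsilon)$, $\eta=1/(8\kappa)$, and $k=\lceil8\kappa\ln(2LR^2/\varepsilon)\rceil$.

For the lower bound, let $T=T^{\rm opt}_\beta(\varepsilon)$. We may assume $T\le T_\beta(\varepsilon)$. Theorem 1 then applies with $\gamma=1/2$ and gives $V_\beta(T)\le2\varepsilon$. Hence $V_\beta(2T)\le\varepsilon$, so $T_\beta(\varepsilon)\le2T$. ∎

## C. Proof of Theorem 3

Write $\vartheta=\vartheta_r$. We use the definition of the Lovász number and its dual form (Lovász, 1979, Theorem 5).

- **(L1)** There are unit vectors $\mathbf e,\boldsymbol\phi_1,\dots,\boldsymbol\phi_n$ with $\boldsymbol\phi_i\perp\boldsymbol\phi_j$ for distinct non-adjacent $i,j$ in $\mathcal H_r$, and $\langle\mathbf e,\boldsymbol\phi_i\rangle^2\ge1/\vartheta$ for all $i$.
- **(L2)** There are unit vectors $\mathbf e',\boldsymbol\psi_1,\dots,\boldsymbol\psi_n$ with $\boldsymbol\psi_i\perp\boldsymbol\psi_j$ for adjacent $i,j$ in $\mathcal H_r$, and $\sum_i\langle\mathbf e',\boldsymbol\psi_i\rangle^2=\vartheta$.

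**Upper bound on the speedup.** Let $\mathbf K$ be feasible for (6). By (8),

$$\mathbf K+\mathbf K^\top=\mathbf I-\mathbf N^\top\mathbf N+\mathbf K^\top\mathbf K\succeq\mathbf 1\mathbf 1^\top/n.$$

Put $b_i=\langle\mathbf e',\boldsymbol\psi_i\rangle$, and pair this inequality with the Gram matrix of the vectors $b_i\boldsymbol\psi_i$. The off-diagonal terms on the left vanish by (L2). Therefore

$$2\sum_iK_{ii}b_i^2\ge\frac1n\Big\|\sum_ib_i\boldsymbol\psi_i\Big\|^2\ge\frac{\vartheta^2}n.$$

Since $|b_i|\le1$, the left side is at most $2\|\mathbf K\|\sqrt\vartheta$. Thus $\|\mathbf K\|^2\ge\vartheta^3/(4n^2)$, as claimed.

**Lower bound on the speedup.** We build $\mathbf N$ as a product of contractions that are close to $\mathbf I$ in Frobenius norm and together nearly annihilate $\mathbf 1$.

Say that a matrix has *radius* $r'$ if its $(i,j)$ entry vanishes whenever $\rho_{ij}>r'$. Radii add under multiplication. Let $\mathcal G_r$ be the digraph with an arc from $j$ to $i$ when $\rho_{ij}\le r$. The first lemma is an instance of standard region growing (Leighton & Rao, 1999).

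**Lemma 4.** *For any probability weights $\omega_i$ on $[n]$, there is a set $\mathcal U$ of weight at least $1/2$ such that $\rho_{ij}\le8q^2r$ whenever $i$ and $j$ lie in the same strong component of $\mathcal G_r[\mathcal U]$.*

*Proof.* Use the weights $\omega_i'=\omega_i+1/n$, whose total is $2$. Start with the single piece $[n]$. A piece $\mathcal S$ is final if all distances in $\mathcal G_r[\mathcal S]$ are at most $8q^2$.

If $\mathcal S$ is not final, then $\mathcal G_r[\mathcal S]$ contains an out-ball and an in-ball of radius $4q^2$ that are disjoint. One of them has at most half the weight of $\mathcal S$. Let $\mathcal B_0\subseteq\dots\subseteq\mathcal B_{4q^2}$ be the balls with its center and direction. Their weights lie in $[1/n,1]$, and $(1+\frac1{4q})^{4q^2}\ge2^q>n$. So some $l<4q^2$ satisfies

$$\omega'(\mathcal B_{l+1}\setminus\mathcal B_l)\le\frac{\omega'(\mathcal B_l)}{4q}.$$

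Delete $\mathcal B_{l+1}\setminus\mathcal B_l$, and replace $\mathcal S$ by the pieces $\mathcal B_l$ and $\mathcal S\setminus\mathcal B_{l+1}$. All arcs between these two pieces point the same way. Continue until all pieces are final, and let $\mathcal U$ be their union. Each strong component of $\mathcal G_r[\mathcal U]$ lies within a final piece.

To pay for a deletion, charge $\omega_i'/(4q)$ to each $i\in\mathcal B_l$. The weight of the piece containing $i$ at least halves with each charge, so $i$ is charged at most $\log_2(2n)\le q$ times. The deleted weight is therefore at most $2q/(4q)=1/2$. ∎

**Lemma 5.** *For every $\mathbf v\in\mathbb R^n$ there is a matrix $\mathbf W$ of radius $8q^2r$ such that $\mathbf M:=\mathbf W+\mathbf W^\top$ satisfies*

$$0\preceq\mathbf M\preceq\mathbf I,\qquad\mathbf v^\top\mathbf M\mathbf v\ge\tfrac14\|\mathbf v\|^2,\qquad\|\mathbf W\|_2\le q,\qquad\|\mathbf W\|^2\le\vartheta.$$

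*Proof.* Assume $\mathbf v\ne\mathbf 0$, and apply Lemma 4 with weights proportional to $v_i^2$. Then $A:=\sum_{i\in\mathcal U}v_i^2\ge\|\mathbf v\|^2/2$.

We construct $\mathbf M$ together with a diagonal matrix $\boldsymbol\Omega$, both initially zero. Let $\mathcal S$ be the set of $i\in\mathcal U$ with $v_i\ne0$ and $\Omega_{ii}<1$. While $\sum_{i\in\mathcal S}v_i^2>A/2$, perform the following step.

Let $\mathbf G$ be the Gram matrix of $(v_i\boldsymbol\phi_i)_{i\in\mathcal S}$, with largest eigenvalue $\lambda$ and a corresponding unit eigenvector $\mathbf y$. By (L1),

$$\lambda\ge\sum_{i\in\mathcal S}v_i^2\langle\mathbf e,\boldsymbol\phi_i\rangle^2\ge\frac A{2\vartheta}.$$

Set $\mathbf Y=\operatorname{diag}(y_i/v_i)$ and $\mathbf M'=\mathbf Y\mathbf G\mathbf Y/\lambda$, both extended by zero outside $\mathcal S$. Then

$$0\preceq\mathbf M'\preceq\mathbf Y^2,\qquad\mathbf v^\top\mathbf M'\mathbf v=\mathbf v^\top\mathbf Y^2\mathbf v=1,\qquad\operatorname{tr}\mathbf M'=\frac1\lambda\le\frac{2\vartheta}A.$$

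Add $\theta\mathbf M'$ to $\mathbf M$ and $\theta\mathbf Y^2$ to $\boldsymbol\Omega$, where $\theta$ is the largest value that keeps $\boldsymbol\Omega\preceq\mathbf I$.

Each step removes an index from $\mathcal S$, so the process ends. At that point $0\preceq\mathbf M\preceq\boldsymbol\Omega\preceq\mathbf I$. The sum of the values $\theta$ equals $\mathbf v^\top\mathbf M\mathbf v=\mathbf v^\top\boldsymbol\Omega\mathbf v$, which lies in $[A/2,A]$. Hence $\mathbf v^\top\mathbf M\mathbf v\ge\|\mathbf v\|^2/4$ and $\operatorname{tr}\mathbf M\le2\vartheta$. By (L1), the nonzero off-diagonal entries of $\mathbf M$ lie on edges of $\mathcal H_r[\mathcal U]$.

Order $\mathcal U$ by listing the strong components of $\mathcal G_r[\mathcal U]$ in topological order. Let $\mathbf W$ be the strictly lower triangular part of $\mathbf M$ in this order, plus half of its diagonal. Suppose $j$ precedes $i$ and $M_{ij}\ne0$. If they share a component, then $\rho_{ij}\le8q^2r$. Otherwise the arc between them goes from $j$ to $i$, so $\rho_{ij}\le r$. This proves the bound on the radius.

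Next, $\|\mathbf W\|^2\le\frac12\|\mathbf M\|^2\le\frac12\operatorname{tr}\mathbf M\le\vartheta$. Finally, repeated halving of the order writes the strictly lower triangle as a sum of at most $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $\mathbf M$ on disjoint rows and disjoint columns, so each has spectral norm at most one. Thus $\|\mathbf W\|_2\le q$. ∎

For $\mathbf v$ and $\mathbf W$ as in Lemma 5, let $\mathbf x(t)=e^{-t\mathbf W}\mathbf v$. Since $\mathbf M\succeq0$, the matrices $e^{-t\mathbf W}$ are contractions for $t\ge0$. Hence $\|\mathbf x(t)-\mathbf v\|\le\|\mathbf v\|/4$ for $0\le t\le1/(4q)$. On this interval,

$$-\frac{d}{dt}\|\mathbf x(t)\|^2=\|\mathbf M^{1/2}\mathbf x(t)\|^2\ge\Big(\frac12-\frac14\Big)^2\|\mathbf v\|^2.$$

So the contraction $\mathbf H=e^{-\mathbf W/(4q)}$ satisfies

$$\|\mathbf H\mathbf v\|^2\le\Big(1-\frac1{64q}\Big)\|\mathbf v\|^2,\qquad\|\mathbf I-\mathbf H\|\le\frac{\|\mathbf W\|}{4q}\le\frac{\sqrt\vartheta}{4q}.$$

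Apply this construction $J=128q^2$ times, starting from $\mathbf v=\mathbf 1$ and replacing $\mathbf v$ by $\mathbf H\mathbf v$ each time. The product $\mathbf N_0=\mathbf H_J\cdots\mathbf H_1$ is a contraction. Using $e^q\ge2n$ and a telescoping sum,

$$\|\mathbf N_0\mathbf 1\|\le\sqrt n\,e^{-q}\le\frac1{2\sqrt n},\qquad\|\mathbf I-\mathbf N_0\|\le\sum_{l=1}^J\|\mathbf I-\mathbf H_l\|\le32q\sqrt\vartheta.$$

Replace each exponential by its Taylor polynomial of degree $6q$, and call the product $\mathbf N_1$. Since $\|\mathbf W/(4q)\|_2\le1/4$, each factor changes by at most $4^{-6q}$ in spectral norm. Hence

$$\|\mathbf N_1-\mathbf N_0\|_2\le(1+4^{-6q})^J-1\le2J\,4^{-6q}\le\frac1{2n}.$$

The radius of $\mathbf N_1$ is at most $J\cdot6q\cdot8q^2r=6144\,q^5r$. Lemma 2 applies to $\mathbf N_1$ with $\beta=1$ and $\delta=1/\sqrt n$. It yields a matrix $\mathbf K$ that is feasible for (6) at this radius, with

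$$\|\mathbf K\|\le32q\sqrt\vartheta+\tfrac12+3\le36q\sqrt\vartheta.$$

The theorem follows with $C=6144$. ∎

## D. Proof of Propositions 1 and 2

**Proof of Proposition 1(a).** Let $\mathcal B(i)=\{j:\rho_{ij}\le r\}$. Row $i$ of a feasible $\mathbf K$ sums to one and is supported on $\mathcal B(i)$. Its squared norm is therefore at least $1/|\mathcal B(i)|$, which gives $s(r)\le h(r)$.

Now let all links be two-way. Call $i$ a *peak* if $|\mathcal B(j)|\le2|\mathcal B(i)|$ for all $j\in\mathcal B(i)$. From any other agent, a move of at most $r$ hops more than doubles the ball size. So every agent is within $(q-1)r$ hops of a peak.

Choose a maximal family of peaks with disjoint balls. Every agent is within $(q+1)r$ hops of a chosen peak, and we assign it to one such peak. Let $\mathbf K$ average within the resulting groups. This orthogonal projection is feasible at radius $2(q+1)r\le4qr$, and $\|\mathbf K\|^2$ is the number of nonempty groups. Each chosen peak $i$ satisfies $\sum_{j\in\mathcal B(i)}1/|\mathcal B(j)|\ge1/2$. There are thus at most $2n/h(r)$ groups. ∎

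**Proof of Proposition 1(b).** Take the Cesàro matrix, with $K_{ij}=1/i$ for $j\le i$ and $K_{ij}=0$ otherwise. Then $\|\mathbf K\|^2=\sum_i1/i\le1+\ln n$.

The bound $\|\mathbf I-\mathbf K\|_2\le1$ is classical (Brown et al., 1965). To verify it, let $\bar x_i$ be the mean of $x_1,\dots,x_i$. The update formula for a sample variance gives

$$\sum_{i=1}^n(x_i-\bar x_i)^2\le\sum_{i=2}^n\frac i{i-1}(x_i-\bar x_i)^2=\sum_{i=1}^n(x_i-\bar x_n)^2\le\|\mathbf x\|^2.\qquad∎$$

**Proof of Proposition 1(c).** The upper bound follows from Theorem 3 and $\vartheta_r\ge w$.

For the lower bound, order the agents by reachability, and order each strong component linearly. The largest antichain of this partial order has size $w$, so it splits into $w$ chains (Dilworth, 1950). Use a Cesàro matrix on each chain. If the chain sizes are $n_1,\dots,n_w$, concavity gives

$$\|\mathbf K\|^2\le\sum_{l=1}^w(1+\ln n_l)\le w\big(1+\ln(n/w)\big).\qquad∎$$

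**Proof of Proposition 1(d).** The listeners form an independent set of $\mathcal H_r$, and $a$ cliques cover this graph. Hence $\vartheta_r=a$.

Put $\theta=a/n_0\le1$. Let each core agent average over the core. Let each listener put weight $\theta/2$ on itself and weight $1-\theta/2$ on the core average. For $\mathbf x\in\mathbb R^n$ with core mean $\bar x$, Young's inequality gives

$$\sum_{\text{listeners}}(x_i-\bar x)^2\le(1+\theta)\Big(\sum_{\text{listeners}}x_i^2+n_0\bar x^2\Big).$$

Since $(1-\theta/2)^2(1+\theta)\le1$, it follows that

$$\|\mathbf N\mathbf x\|^2\le\sum_{\text{core}}(x_j-\bar x)^2+n_0\bar x^2+\sum_{\text{listeners}}x_i^2=\|\mathbf x\|^2.$$

Thus $\mathbf K$ is feasible at radius one, and

$$\|\mathbf K\|^2\le1+\frac{a\theta^2}4+\frac a{n_0}\le2+\frac{a^3}{4n_0^2}.\tag{19}$$

For $a\ge n_0^{2/3}$, this is at most $3a^3/n_0^2\le12a^3/n^2$. ∎

**Proof of Proposition 2.** Here (19) gives $\|\mathbf K\|^2\le2002$. By (7), $V_1(T)\le1001\sigma^2/(\mu n(T-1))$ for $T\ge2$. Hence $T_1(\varepsilon)\le1003\sigma^2/(\mu n\varepsilon)$.

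Now fix a horizon $T$. Give each core agent the cost $\frac\mu2\|\mathbf z\|^2$ with exact gradients. Give every listener the cost $\frac L2\|\mathbf z-\mathbf c\|^2$, where $\mathbf c=\pm\frac{\sigma}{L\sqrt T}\mathbf e_1$ has one uniformly random sign shared by all listeners. Add independent $\mathcal N(0,\sigma^2)$ noise to the first coordinate of their gradients.

A listener learns about the sign only from its own gradients. These amount to at most $T$ observations with law $\mathcal N(c_1,\sigma^2/L^2)$. Any test of the sign therefore errs with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. Applying this to the sign of the first coordinate of $\mathbf z_i$ gives $\mathbb E\|\mathbf z_i-\mathbf c\|^2\ge0.15\|\mathbf c\|^2$.

The common initialization $\mathbf c$ has total cost $n_0\mu\|\mathbf c\|^2/2$. Consequently,

$$\mathcal R_1(T)\ge\frac{0.15\,aL-n_0\mu}{2n}\cdot\frac{\sigma^2}{L^2T}=\frac{\kappa\sigma^2}{\mu nT}.$$

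It follows that $T_1^{\rm opt}(\varepsilon)\ge\kappa\sigma^2/(\mu n\varepsilon)\ge\kappa\,T_1(\varepsilon)/1003$. ∎
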